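# Joint spectral characteristics of arbitrary matrices: a backward error bound independent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Protasov, Jungers and Blondel approximate the joint spectral subradius with error $O(1/k)$ from products of length $k$, provided that the matrices preserve an embedded pair of cones. For arbitrary matrices, no algorithm can guarantee a relative accuracy. We show that the cones can be dispensed with if the error is measured backward. For every compact set $\mathcal M$ of real matrices and every power of two $k$, we construct a lower bound for the subradius from sequences of $5k$ matrices. This bound is at least the subradius of the set of all $(I+E)A$ with $A\in\mathcal M$ and $\|E\|\le 8/k$, whatever the dimension. The bounds converge to the subradius exactly when the latter is continuous at $\mathcal M$, and then they converge exponentially. For $m\ge2$ rational matrices, backward error $\delta$ is reached in time $m^{O(1/\delta)}$ times a polynomial in the input size. Under the exponential time hypothesis, the order of this exponent is optimal. We also prove a backward error bound for the joint spectral radius, and we find the best constant in the original inequality for every embedded pair.

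## 1 Introduction

The joint spectral radius and subradius of a nonempty compact set $\mathcal M$ of real $n\times n$ matrices measure the fastest and the slowest growth of long products. Writing $\mathcal M_N$ for the set of products of length $N$, they are

$$\hat\rho(\mathcal M)=\lim_{N\to\infty}\max_{A\in\mathcal M_N}\|A\|^{1/N},\qquad \check\rho(\mathcal M)=\lim_{N\to\infty}\min_{A\in\mathcal M_N}\|A\|^{1/N}.$$

The first is due to Rota and Strang [21] and the second to Gurvits [14]. Their uses in control, wavelet theory and combinatorics are described in [16].

Several methods approximate $\hat\rho$ with guaranteed accuracy [1, 5, 19, 20]. For $\check\rho$, no such method can exist in general [22]. Protasov, Jungers and Blondel [20] obtained one under the assumption that $\mathcal M$ preserves two cones, one embedded in the other. A conic program over $\mathcal M_k$ then gives $\check\rho$ within a factor $\beta^{1/k}$, where $\beta$ depends on the cones. They asked whether a weaker assumption would do, and whether better rates can be proved.

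The later algorithms that we know of also need cones. The polytope algorithm of Guglielmi and Protasov [12] gives the exact value when it terminates. The convergence results for antinorms in [11, 13] concern asymptotically rank-one sets with an invariant cone. Akian, Gaubert, Marchesini and Morris [2] reach accuracy $h$ in $O(h^{-2n})$ operations, again with an embedded cone.

The work closest to ours is that of Bochi and Morris [7]. For invertible matrices, they describe the continuity points of $\check\rho$ in terms of domination, and they suggest computing $\check\rho$ through a dominated exterior power. Their description is qualitative. It does not bound the length of the products needed to detect domination.

In this paper we obtain a rate for all compact sets, including those with singular matrices. With $\|\cdot\|$ the spectral norm, put

$$\mathcal M^\delta=\{(I+E)A:\ A\in\mathcal M,\ \|E\|\le\delta\}.$$

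We say that a number approximates $\check\rho(\mathcal M)$ with *backward error* $\delta$ if it lies between $\check\rho(\mathcal M^\delta)$ and $\check\rho(\mathcal M)$. Note that the perturbation may change from one factor of a product to the next. For each power of two $k$ we define explicit numbers $\check\tau_k$ and $\hat\tau_k$, and we prove

$$\check\rho(\mathcal M^{8/k})\ \le\ \check\tau_k\ \le\ \check\rho(\mathcal M),\qquad\quad \hat\rho(\mathcal M)\ \le\ \hat\tau_k\ \le\ \hat\rho(\mathcal M^{5/k}).$$

The first pair of inequalities is our main result. It has three complements.

- It yields relative error $O(1/k)$ when there is an invariant pair, as in [20]. At every continuity point of $\check\rho$, the error of $\check\tau_k$ decays exponentially, at a rate depending on $\mathcal M$.
- For finite rational sets and fixed $\delta$, it gives an algorithm that is polynomial in the input size, hence in the dimension.
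- Under the exponential time hypothesis, the exponential dependence of that algorithm on $1/\delta$ cannot be avoided.

We also sharpen the inequality of [20] in its own setting, by replacing $\beta$ with the best possible constant. For the cone of positive vectors whose entries have ratios at most $c$, embedded in the orthant, the factor $c^2$ becomes $(1+(n-1)c)/n$.

Two ingredients of the proof are borrowed. One is the avalanche principle [9, 10]. The other is the Mañé–Bochi method of exchanging fast and slow directions when domination fails [8], applied to $\check\rho$ in [7]. We prove the versions we need. The new ingredient is a factorization of products in which $k$ perturbations of size $1/k$ simulate one perturbation of size $1/3$, in any dimension.

**Outline.** Section 2 recalls earlier results. Section 3 introduces the factorization and proves the inequalities. Section 4 deals with relative errors and running time, and Section 5 gives two applications. The more technical proofs are in the appendices.

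## 2 Notation and auxiliary results

All sets of matrices are nonempty and compact, and continuity refers to the Hausdorff metric on such sets. The Euclidean norm is $|\cdot|$. The singular values of $A$ are $s_1(A)\ge\dots\ge s_n(A)$, and $s_{n+1}(A)=0$. Since $\|\Lambda^\ell A\|=s_1(A)\cdots s_\ell(A)$, we have

$$\check\rho_\ell(\mathcal M):=\check\rho(\Lambda^\ell\mathcal M)^{1/\ell}\le\check\rho(\mathcal M),\qquad 1\le \ell\le n. \tag{1}$$

The function $\check\rho$ is upper semicontinuous, being an infimum of continuous functions. We write $\check\rho_*$ for its lower semicontinuous envelope. Thus $\check\rho$ is continuous at $\mathcal M$ if and only if $\check\rho_*(\mathcal M)=\check\rho(\mathcal M)$.

A *word* is a sequence $w=(A_1,\dots,A_k)$ of elements of $\mathcal M$, and $A_w=A_k\cdots A_1$. A *$\delta$-move* replaces a vector $y$ by a vector $y'$ with $|y'-y|\le\delta|y|$. A *$\delta$-trajectory along $w$* applies $A_1,\dots,A_k$ in turn and makes one $\delta$-move after each of them. Every move is realized by some $I+E$ with $\|E\|\le\delta$. Hence a $\delta$-trajectory starting at $x$ ends at $Bx$ for some $B\in(\mathcal M^\delta)_k$.

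Let $K$ be a closed convex pointed cone with nonempty interior and dual cone $K^*$. We write $x\le y$ for $y-x\in K$. If $x\in\operatorname{int}K$, then $|Ax|$ is comparable to $\|A\|$, uniformly over the matrices preserving $K$.

A nonzero closed convex cone $K'$ is *embedded* in $K$ if $K'\setminus\{0\}\subset\operatorname{int}K$. If $\mathcal M$ preserves both cones, they form an *invariant pair*. Following [20], put

$$\check\sigma(\mathcal M)=\sup\{\lambda\ge0:\ \exists v\in K\setminus\{0\}\ \ \forall A\in\mathcal M\ \ Av\ge\lambda v\}.$$

Let $\beta(K,K')$ be the supremum of $|x-y'|/|x-x'|$ over the lines meeting $K$ and $K'$ in segments $[x,y]$ and $[x',y']$, with $x'\in[x,y']$.

**Theorem 1** [20, Theorem 7]. *If $(K,K')$ is an invariant pair for $\mathcal M$, then $\check\sigma(\mathcal M)\le\check\rho(\mathcal M)\le\beta(K,K')\,\check\sigma(\mathcal M)$.*

A set of invertible matrices is *$\ell$-dominated* if $s_{\ell+1}/s_\ell$ decays exponentially and uniformly on $\mathcal M_N$ [6]. Certificates of domination by matrix inequalities are studied in [4]. We quote the next result for comparison and do not use it.

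**Theorem 2** [7, Theorem 3]. *If $\mathcal M$ consists of invertible matrices and $\ell$ is its least index of domination, then $\check\rho_*(\mathcal M)=\check\rho_\ell(\mathcal M)$.*

## 3 Main results

### 3.1 A factorization of products

In Sections 3.1–3.3, $k$ is a power of two. For a matrix with singular value decomposition $C=P\Sigma Q^T$, put

$$C^\flat=Q\Sigma^{1/2}Q^T,\qquad C^\sharp=P\Sigma^{1/2}Q^T .$$

These matrices depend only on $C$, they do so continuously, and $C=C^\sharp C^\flat$. They are the two factors that appear in the Aluthge transform [3].

**Definition 1.** For a word $w=(A)$ of length one, let $X_w=A$ and $Y_w=I$. If $w$ consists of a word $u$ of length $k$ followed by a word $v$ of length $k$, let

$$X_w=(X_vY_u)^\flat X_u,\qquad Y_w=Y_v(X_vY_u)^\sharp .$$

By induction, $A_w=Y_wX_w$. For fixed length both factors are continuous in $w$, hence bounded. We call the position between them the *cut* of $w$.

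**Lemma 1.** *Let $w$ have length $k$, and let $k\delta\ge1$. If $|e|\le\frac13|X_wx|$, then some $\delta$-trajectory along $w$ leads from $x$ to $Y_w(X_wx+e)$.*

*Proof.* Define $r_k$ by $1/r_k=1/(k\delta)+2-2/k$. We prove the statement for all $\delta>0$, with $r_k$ in place of $1/3$. This suffices, since $r_k\ge1/3$ when $k\delta\ge1$.

The case $k=1$ holds because $r_1=\delta$. Let $w=uv$ have length $2k$, and put $r=r_{2k}$. Then $1/r=1/(2r_k)+1$, so

$$r<1,\qquad r_k=\frac{r}{2(1-r)} .$$

Write $C=X_vY_u$ and $H=C^\flat$. There is an orthogonal matrix $O$ with $C^\sharp=OH$ and $C=OH^2$. Put $z=X_ux$ and $y=Hz=X_wx$, and let $|e|\le r|y|$. If $y=0$, no move is needed. Otherwise set

$$t=|y|/|z|,\qquad e_1=H(H^2+t^2I)^{-1}e,\qquad e_2=t^2Oe_1 .$$

Then

$$C(z+e_1)+e_2=OH(y+e)=C^\sharp(y+e). \tag{2}$$

For $h\ge0$ we have $h/(h^2+t^2)\le1/(2t)$ and $h^2/(h^2+t^2)\le1$. Therefore

$$|e_1|\le \tfrac r2|z|\le r_k|z|,\qquad |He_1|\le r|y| .$$

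Next,

$$|C(z+e_1)|\,|z|\ \ge\ \langle H^2(z+e_1),z\rangle=|y|^2+\langle He_1,y\rangle\ \ge\ (1-r)|y|^2,$$

and so

$$|e_2|\le\frac{r|y|^2}{2|z|}\le r_k|C(z+e_1)| .$$

By induction, a $\delta$-trajectory along $u$ leads from $x$ to $x'=Y_u(z+e_1)$. Since $X_vx'=C(z+e_1)$, a $\delta$-trajectory along $v$ leads from $x'$ to $Y_v(C(z+e_1)+e_2)$. By (2), this point is $Y_w(y+e)$. $\square$

### 3.2 The joint spectral radius

Define

$$\hat\tau_k(\mathcal M)=\lim_{N\to\infty}\ \max_{w_0,\dots,w_N}\Big(\prod_{i=1}^N\|X_{w_i}Y_{w_{i-1}}\|\Big)^{1/(kN)},$$

where the words have length $k$. The limit exists by submultiplicativity. This bound is of the path-dependent quadratic kind considered in [1], with the quadratic forms prescribed by Definition 1.

**Theorem 3.** *For every compact set $\mathcal M$ and every power of two $k$,*

$$\hat\rho(\mathcal M)\le\hat\tau_k(\mathcal M)\le\hat\rho(\mathcal M^{5/k}).$$

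*Proof.* Put $C_i=X_{w_i}Y_{w_{i-1}}$. The first inequality follows from

$$A_{w_N}\cdots A_{w_0}=Y_{w_N}C_N\cdots C_1X_{w_0}.$$

For the second, choose unit vectors $q_i$ with $|C_iq_i|=\|C_i\|$. Start a trajectory along $w_1\cdots w_{N-1}$ at $Y_{w_0}q_1$. At the cut of $w_1$, the vector has norm $\|C_1\|$. If $y$ is the vector at the cut of $w_i$, then one of the two $\frac13$-moves $y'=y\pm\frac13|y|q_{i+1}$ gives $|C_{i+1}y'|\ge\frac13\|C_{i+1}\||y|$.

By Lemma 1, some $B\in(\mathcal M^{1/k})_{k(N-1)}$ therefore satisfies

$$|X_{w_N}BY_{w_0}q_1|\ge3^{1-N}\prod_{i=1}^N\|C_i\|.$$

Hence $\hat\tau_k\le3^{1/k}\hat\rho(\mathcal M^{1/k})$. Finally, $3^{1/k}\le1+2/k$ implies $3^{1/k}\mathcal M^{1/k}\subset\mathcal M^{5/k}$. $\square$

This theorem bounds the backward error only. We do not claim that it improves the known relative errors for $\hat\rho$.

### 3.3 The joint spectral subradius

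Let $\Gamma_k$ be the directed graph whose vertices are the triples $a=(w_0,w_1,w_2)$ of words of length $k$, with edges $(w_0,w_1,w_2)\to(w_2,w_3,w_4)$. To the vertex $a$ we attach the matrix

$$C_a=X_{w_2}A_{w_1}Y_{w_0}.$$

Let $1\le\ell\le n$, and suppose that $s_\ell(C_a)>s_{\ell+1}(C_a)$ for all $a$. Splitting the singular value decomposition after $\ell$ terms, write

$$C_a=L_a\Sigma_aR_a^T+D_a .$$

Here $L_a$ and $R_a$ have $\ell$ orthonormal columns, $\Sigma_a$ contains the $\ell$ largest singular values, and $\|D_a\|=s_{\ell+1}(C_a)$. Put

$$g=\max_a\frac{s_{\ell+1}(C_a)}{s_\ell(C_a)},\qquad \theta=\min_{a\to b}s_\ell(R_b^TL_a),\qquad d(a,b)=|\det(\Sigma_bR_b^TL_a)|^{1/\ell}.$$

**Definition 2.** Such an index $\ell$ is *admissible* if $\theta>0$ and $\eta_\ell:=2g/\theta^2<1/3$. In that case let

$$\lambda_\ell=\lim_{N\to\infty}\ \min_{a_0\to\dots\to a_N}\Big(\prod_{i=1}^Nd(a_{i-1},a_i)\Big)^{1/N}.$$

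We define

$$\check\tau_k(\mathcal M)=\max_{\ell\ \text{admissible}}\big[(1-\eta_\ell)\lambda_\ell\big]^{1/(2k)},$$

with $\check\tau_k(\mathcal M)=0$ if no index is admissible.

The limit exists by supermultiplicativity. For finite $\mathcal M$, it is the least geometric mean of $d$ on a cycle of $\Gamma_k$.

**Theorem 4.** *For every compact set $\mathcal M$ and every power of two $k$,*

$$\check\rho(\mathcal M^{8/k})\le\check\tau_k(\mathcal M)\le\check\rho(\mathcal M). \tag{3}$$

*Moreover, if $0<\delta<1$ and $k\delta\ge7$, then*

$$\check\tau_k(\mathcal M)\ge(1-270e^{-\delta k})^{1/k}\,\check\rho(\mathcal M^\delta). \tag{4}$$

The proof uses three lemmas. The first is a form of the avalanche principle, and it is proved in Appendix A.

**Lemma 2.** *If $\ell$ is admissible, then $(1-\eta_\ell)\lambda_\ell\le\check\rho_\ell(\mathcal M)^{2k}\le(1+\eta_\ell)\lambda_\ell$.*

The other two lemmas rest on the following notion.

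**Definition 3.** An index $\ell\in\{1,\dots,n\}$ is *$\delta$-separating* if for every $N\ge1$ there are subspaces $U$ and $V$, of dimensions $\ell$ and $n-\ell$, such that

$$Bu\notin V\qquad\text{for all } B\in(\mathcal M^\delta)_N\text{ and } u\in U\setminus\{0\}.$$

**Lemma 3.** *Let $0<\delta<1$ and $k\delta\ge7$. If $\ell$ is $\delta$-separating, then it is admissible, and*

$$g\le12e^{-\delta k},\qquad\theta\ge0.3,\qquad\eta_\ell\le270e^{-\delta k}<1/4 .$$

*Proof.* Put $\varepsilon=12e^{-\delta k}$, so that $\varepsilon<1/70$. Fix an edge $a=(w_0,w_1,w_2)\to b=(w_2,w_3,w_4)$, and take $U,V$ from Definition 3 with $N=5k$. Number the cuts of $w_0,w_2,w_4$ as $0,1,2$, and set

$$U_0=X_{w_0}U,\qquad U_1=C_aU_0,\qquad U_2=C_bU_1,$$
$$V_2=Y_{w_4}^{-1}(V),\qquad V_1=C_b^{-1}(V_2),\qquad V_0=C_a^{-1}(V_1).$$

The inverses here denote preimages. The unperturbed product $Y_{w_4}C_bC_aX_{w_0}$ induces an isomorphism $U\to\mathbb R^n/V$. Hence $\dim U_i=\ell$ and $\dim V_i=n-\ell$. If $\ell=n$, all the $C_a$ are invertible, so $g=0$ and $\theta=1$. Assume now that $\ell<n$.

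By Lemma 1, a $\delta$-trajectory along $w_0\cdots w_4$ can simulate one $\frac13$-move at each of the three cuts, besides making $\delta$-moves along $w_1$ and $w_3$. Without any move, each nonzero vector of $U_i$ is reached from $U\setminus\{0\}$, and each vector of $V_j$ is sent to $V$. Consequently:

$(*)$ These moves cannot lead from a nonzero vector of $U_i$ at cut $i$ to a vector of $V_j$ at cut $j\ge i$.

In particular,

$$\operatorname{dist}(u,V_1)\ge|u|/3\qquad(u\in U_1). \tag{5}$$

*The gap.* Let $(i,C)$ be $(0,C_a)$ or $(1,C_b)$. We claim that

$$|Cv|\le\varepsilon|Cu|\qquad\text{for all unit vectors } u\in U_i,\ v\in V_i. \tag{6}$$

Let $u_t$ and $v_t$ be the images of $Y_{w_{2i}}u$ and $Y_{w_{2i}}v$ under the first $t$ matrices of $w_{2i+1}$. After changing the sign of $v$ if necessary, $\langle u_t,v_t\rangle\ge0$ for at least $k/2$ of the times $t=1,\dots,k$.

At cut $i$, move from $u$ to $u+v/3$. At time $t$ the vector will have the form $pu_t+qv_t$ with $p,q>0$. Whenever $\langle u_t,v_t\rangle\ge0$, add $\delta(qv_t-pu_t)$ to it. This is a $\delta$-move, and it multiplies $q/p$ by $(1+\delta)/(1-\delta)\ge e^{2\delta}$.

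We arrive at cut $i+1$ with $y=pCu+qCv$ and $q/p\ge e^{\delta k}/3$. Since $qCv\in V_{i+1}$, the passage from $y$ to $qCv$ is not a $\frac13$-move, by $(*)$. Thus

$$3p|Cu|>|y|\ge q|Cv|-p|Cu|,$$

which gives (6).

Let $\mu>0$ be the minimum of $|Cu|$ over unit vectors $u\in U_i$. By (6) and the min-max principle, $s_\ell(C)\ge\mu$ and $s_{\ell+1}(C)\le\varepsilon\mu$. Hence $g\le\varepsilon$.

*The angle.* The same estimates give

$$\operatorname{dist}(C_au,\operatorname{ran}L_a)=|D_au|\le\varepsilon|C_au|\qquad(u\in U_0),$$
$$|R_b^Tv|\le|C_bv|/s_\ell(C_b)\le\varepsilon|v|\qquad(v\in V_1).$$

For two subspaces of equal dimension, the distance between their orthogonal projections is the sine of the largest principal angle. So the projections onto $U_1$ and $\operatorname{ran}L_a$ differ by at most $\varepsilon$, as do those onto $V_1$ and $\ker R_b^T$.

Let $z\in\operatorname{ran}L_a$ be a unit vector, and let $u$ be its projection onto $U_1$. By (5),

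$$|R_b^Tz|\ge\operatorname{dist}(z,V_1)-\varepsilon\ge\operatorname{dist}(u,V_1)-2\varepsilon\ge\frac{1-\varepsilon}3-2\varepsilon\ge0.3 .$$

Therefore $\theta\ge0.3$ and $\eta_\ell\le2\varepsilon/0.09\le270e^{-\delta k}<1/4$. $\square$

The next proof follows the strategy of [7].

**Lemma 4.** *Let $0<\delta<1$ and $1\le\ell\le n$. If no index $j<\ell$ is $\delta$-separating, then $\check\rho(\mathcal M^\delta)\le\check\rho_\ell(\mathcal M)$. If no index at all is $\delta$-separating, then $\check\rho(\mathcal M^\delta)=0$.*

*Proof.* Let $\Omega\subset\mathbb R^n$ be the set of limits of the vectors $(\|\Lambda^hP_i\|^{1/N_i})_{h=1}^n$, where $P_i\in(\mathcal M^\delta)_{N_i}$ and $N_i\to\infty$. It is nonempty and compact. Among the points of $\Omega$ with least $\ell$-th coordinate, choose a point $\omega$ with least sum of coordinates. Then $\omega_\ell=\check\rho_\ell(\mathcal M^\delta)^\ell$.

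Take a sequence $P_i$ defining $\omega$. After passing to a subsequence, $s_h(P_i)^{1/N_i}\to\nu_h$ for every $h$, and $\omega_h=\nu_1\cdots\nu_h$.

Suppose that $\nu_j>\nu_{j+1}$ for some $j<\ell$, so that in particular $\omega_j>0$. Let $N$ be a length at which Definition 3 fails for $j$. Let $U_i$ be spanned by the first $j$ left singular vectors of $P_i$, and $V_i$ by its last $n-j$ right singular vectors. Some $B_i\in(\mathcal M^\delta)_N$ maps a nonzero vector of $U_i$ into $V_i$.

Write $\Lambda^jP_i=F_i+G_i$, where $F_i$ is the leading rank-one term of the singular value decomposition. Then

$$F_i(\Lambda^jB_i)F_i=0,\qquad \|G_i\|=\|\Lambda^jP_i\|\,\frac{s_{j+1}(P_i)}{s_j(P_i)} .$$

Since the $B_i$ are bounded, there is a constant $c$ such that

$$\|\Lambda^j(P_iB_iP_i)\|\le c\,\|\Lambda^jP_i\|^2\,\frac{s_{j+1}(P_i)}{s_j(P_i)},$$

and $\|\Lambda^h(P_iB_iP_i)\|\le c\|\Lambda^hP_i\|^2$ for all $h$. The products $P_iB_iP_i$ have length $2N_i+N$. A subsequence of them defines a point $\omega'\in\Omega$ with $\omega'_h\le\omega_h$ for all $h$ and

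$$\omega'_j\le\omega_j(\nu_{j+1}/\nu_j)^{1/2}<\omega_j.$$

This contradicts the choice of $\omega$. Hence $\nu_1=\dots=\nu_\ell$, and

$$\check\rho(\mathcal M^\delta)\le\omega_1=\omega_\ell^{1/\ell}=\check\rho_\ell(\mathcal M^\delta)\le\check\rho_\ell(\mathcal M).$$

For the last assertion, take $\ell=n$. If $n$ is not $\delta$-separating, some product of matrices of $\mathcal M^\delta$ is singular. As $\delta<1$, the set $\mathcal M$ then contains a singular matrix, and $\check\rho_n(\mathcal M)=0$. $\square$

*Proof of Theorem 4.* Lemma 2 and (1) give $\check\tau_k\le\check\rho(\mathcal M)$.

If there is no $\delta$-separating index, (4) follows from Lemma 4. If $\ell$ is $\delta$-separating, Lemmas 2 and 3 give

$$\check\tau_k\ge\big[(1-\eta_\ell)\lambda_\ell\big]^{\frac1{2k}}\ge\Big(\frac{1-\eta_\ell}{1+\eta_\ell}\Big)^{\frac1{2k}}\check\rho_\ell(\mathcal M)\ge(1-270e^{-\delta k})^{\frac1k}\,\check\rho_\ell(\mathcal M). \tag{7}$$

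Taking the least such $\ell$ and applying Lemma 4, we obtain (4).

For $k\le8$, the first inequality in (3) holds because $0\in\mathcal M^{8/k}$. For $k>8$, use (4) with $\delta=7/k$:

$$\check\tau_k\ge(3/4)^{1/k}\check\rho(\mathcal M^{7/k})\ge(1-1/k)\,\check\rho(\mathcal M^{7/k})\ge\check\rho(\mathcal M^{8/k}).$$

The last step uses $(1-1/k)\mathcal M^{7/k}\subset\mathcal M^{8/k}$. $\square$

For a fixed set, the convergence is much faster than the uniform estimate (3) suggests.

**Theorem 5.** *For every compact set $\mathcal M$ there is $\delta_0>0$, depending on $\mathcal M$, such that for all powers of two $k\ge7/\delta_0$,*

$$(1-270e^{-\delta_0k})\,\check\rho_*(\mathcal M)\le\check\tau_k(\mathcal M)\le\check\rho_*(\mathcal M).$$

*Thus $\check\tau_k(\mathcal M)\to\check\rho(\mathcal M)$ if and only if $\check\rho$ is continuous at $\mathcal M$, and then the convergence is exponential.*

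*Proof.* Fix $k$ and an admissible index $\ell$. The ratios of singular values, the numbers $s_\ell(R_b^TL_a)$ and the logarithms of the weights $d(a,b)$ are functions of $5k$ matrices. They are uniformly continuous near the compact set of $5k$-tuples from $\mathcal M$. So $\ell$ remains admissible for nearby sets, and $\eta_\ell,\lambda_\ell$ are continuous at $\mathcal M$. It follows that $\check\tau_k$ is lower semicontinuous. Since $\check\tau_k\le\check\rho$ everywhere, we get $\check\tau_k\le\check\rho_*$.

For the other inequality, note that $\mathcal M^\delta\to\mathcal M$ as $\delta\to0$. If no index is $\delta$-separating for any $\delta\in(0,1)$, Lemma 4 gives $\check\rho_*(\mathcal M)=0$. Otherwise let $\ell$ be the least index that is $\delta_0$-separating for some $\delta_0\in(0,1)$. Lemma 4 applies to $\ell$ for every $\delta\in(0,1)$, so $\check\rho_*(\mathcal M)\le\check\rho_\ell(\mathcal M)$. Now use (7) with $\delta=\delta_0$. $\square$

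**Remark.** A supremum of lower semicontinuous functions is lower semicontinuous. Hence no sequence of lower semicontinuous lower bounds for $\check\rho$ converges to it on a larger class of sets.

### 3.4 The best constant for an invariant pair

**Definition 4.** For an embedded pair, let $\gamma(K,K')$ be the largest spectral radius of a matrix in the compact set

$$\mathcal P=\operatorname{conv}\{xf^T:\ x\in K',\ f\in K^*,\ \langle f,x\rangle=1\}.$$

For a convex combination $T=\sum_jp_jx_jf_j^T$ of such projections, we use the matrix $W$ with entries $W_{ij}=p_j\langle f_j,x_i\rangle$. It is nonnegative and has the same nonzero eigenvalues as $T$.

**Theorem 6.** *If $(K,K')$ is an invariant pair for $\mathcal M$, then*

$$\check\sigma(\mathcal M)\le\check\rho(\mathcal M)\le\gamma(K,K')\,\check\sigma(\mathcal M).$$

*For every embedded pair, some finite set preserving it satisfies $\check\rho=\gamma\check\sigma>0$. Moreover, $\gamma\le\beta$, and the inequality is strict whenever $\beta>1$.*

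*Proof.* The first inequality is part of Theorem 1. For the second we may assume $\check\rho=1$. As in [20], fix $x_0\in K'\setminus\{0\}$, and let $Q$ be the closed convex hull of its orbit under all products. Then $Q\subset K'$ and $AQ\subset Q$ for $A\in\mathcal M$. Every product has norm at least 1, so the orbit stays away from the origin. Since $K$ is pointed, $0\notin Q$.

For $x\in Q$ and $f\in K^*$ with $\langle f,x\rangle=1$, consider the closed set $\{v\in Q:\langle f,v\rangle\le\gamma\}$. Suppose that finitely many of these sets, given by pairs $(x_j,f_j)$, have no common point. By the minimax theorem on $\operatorname{conv}\{x_i\}$, there is a probability vector $p$ with $\sum_jp_j\langle f_j,x_i\rangle>\gamma$ for all $i$. All row sums of $W$ then exceed $\gamma$. So does its spectral radius, which is impossible.

The sets with $f\in\operatorname{int}K^*$ are compact. Therefore all the sets have a common point $v$, and $v\le\gamma x$ for every $x\in Q$. Taking $x=Av$ gives $\check\sigma\ge1/\gamma$.

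For sharpness, take $T\in\mathcal P$ of spectral radius $\gamma$, written with all $p_j>0$. Then $W$ is positive. Let $z>0$ satisfy $Wz=\gamma z$, and replace $(x_i,f_i)$ by $(x_i/z_i,z_if_i)$. After this change, the vector $h=\gamma^{-1}\sum_jp_jf_j\in K^*$ satisfies $\langle h,x_i\rangle=1$ for all $i$. The finite set $\mathcal M=\{x_ih^T\}$ preserves both cones and is closed under multiplication, so $\check\rho=1$.

Suppose that $\langle h,v\rangle x_i\ge\lambda v$ for all $i$, with $\lambda>0$ and $v\in K\setminus\{0\}$. Then $\langle h,v\rangle>0$. Pairing with $p_if_i$ and summing gives $\langle h,v\rangle\ge\lambda\gamma\langle h,v\rangle$. Hence $\check\sigma=1/\gamma$.

To compare with $\beta$, scale the $x_i$ instead so that they lie in one bounded cross-section of $K$. If $x_i\ne x_j$, the ray from $x_i$ through $x_j$ leaves $K$ at a point $x$, and $x_j=(1-s)x+sx_i$ with $s\ge1/\beta$. Thus $x_i\le\beta x_j$ and $\langle f_j,x_i\rangle\le\beta$. The $i$-th row sum of $W$ is therefore at most $p_i+\beta(1-p_i)$, which proves the last assertion. $\square$

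For $c\ge1$, let $\mathbb R^n_{+,c}$ be the cone of nonnegative vectors with $\max_i x_i\le c\min_i x_i$. Let $\mathcal K_n$ be the positive semidefinite cone, and $\mathcal K_{n,c}$ its subcone defined by $\lambda_{\max}\le c\lambda_{\min}$. For $n\ge2$, both pairs have $\beta=c^2$ [20, Proposition 5].

**Proposition 1.** *We have*

$$\gamma(\mathbb R^n_+,\mathbb R^n_{+,c})=\frac{1+(n-1)c}{n},\qquad \gamma(\mathcal K_n,\mathcal K_{n,c})\le c.$$

The proof is in Appendix B.

## 4 Computing the joint spectral subradius

### 4.1 Matrices with an invariant cone

Applied to $\mathcal M_k$, Theorem 6 shows that the conic programs of [20] are accurate within a factor $\gamma^{1/k}$. For the two pairs of Proposition 1, this at least halves the length of products sufficient for a given accuracy, up to rounding.

Theorem 4 also contains the rate $O(1/k)$ for invariant pairs.

**Corollary 1.** *Let $(K,K')$ be an embedded pair, and fix $x\in K'\setminus\{0\}$ and $f\in\operatorname{int}K^*$. There are constants $c,c'$, depending only on these data, with the following property. If $\mathcal M$ preserves both cones, $k\ge c$ is a power of two, and $T=I+(c/k)xf^T$, then*

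$$\check\rho(\mathcal M)\le\check\tau_k(T\mathcal M)\le(1+c'/k)\,\check\rho(\mathcal M).$$

*Proof.* All matrices within some distance $\kappa>0$ of $xf^T$ preserve $K$. Put $c=8(1+\|xf^T\|)/\kappa$. For $\|E\|\le8/k$, the matrix

$$(I+E)T-I=(c/k)xf^T+ET$$

then preserves $K$. Comparing the orbits of $x$, we get $\check\rho(\mathcal M)\le\check\rho((T\mathcal M)^{8/k})$.

On the other hand, $TK'\subset K'$. Since $K'$ is embedded, there is $c'$ such that $Ty\le(1+c'/k)y$ for all $y\in K'$. Comparing orbits again gives $\check\rho(T\mathcal M)\le(1+c'/k)\check\rho(\mathcal M)$. Now apply (3) to $T\mathcal M$. $\square$

Suppose next that every $A\in\mathcal M$ maps $K\setminus\{0\}$ into $\operatorname{int}K$. For $\varepsilon>0$ and $A'$ close enough to $A$, both $A'-(1-\varepsilon)A$ and $(1+\varepsilon)A-A'$ preserve $K$. Hence $\check\rho$ is continuous at $\mathcal M$, as is known [2, 17]. Theorem 5 then gives exponential convergence, and the cone need not be known.

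### 4.2 Arbitrary matrices

For a set of $m$ matrices, $\Gamma_k$ has $m^{3k}$ vertices and $m^{5k}$ edges. The number $\log\lambda_\ell$ is a minimum cycle mean. It is the value of the linear program

$$\begin{array}{ll}\max & r\\ \text{s.t.} & r+x_b-x_a\le\log d(a,b)\qquad\text{for all edges } a\to b,\end{array}$$

and it can be found by Karp's algorithm [18]. Exterior powers occur only in the proofs. The weights are computed from matrices of size at most $n$.

The *exponential time hypothesis* (ETH) states that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$.

**Theorem 7.**

*a) Given $m\ge2$ rational matrices and a rational $\delta\in(0,1)$, of total bit size $S$, a rational number in $[\check\rho(\mathcal M^\delta),\check\rho(\mathcal M)]$ can be computed in $m^{O(1/\delta)}S^{O(1)}$ bit operations.*

*b) Under ETH, this cannot be done in $2^{o(1/\delta)}S^{O(1)}$ bit operations, even for $m=2$.*

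The proof is in Appendix C.

## 5 Applications

### 5.1 Stabilization of switched systems

Consider the system $x_{t+1}=A_tx_t$ with $A_t\in\mathcal M$. One switching sequence drives all initial states to zero if and only if $\check\rho(\mathcal M)<1$.

For a finite rational set, let $\tau$ be the output of the algorithm of Theorem 7. If $\tau\ge1$, there is no such sequence. If $\tau<1$, there is one after each matrix in the sequence is corrected by a relative amount at most $\delta$. For fixed $\delta$, one of these two conclusions is therefore certified in polynomial time, with no structural assumption on the matrices.

### 5.2 The generalized partition function

In [20, Section 5.3], the number of ternary expansions with digits $0,\dots,13$ is studied through three $7\times7$ matrices that preserve $\mathbb R^7_+$ and $\mathbb R^7_{+,2}$. The a priori accuracy of the conic bound there is $4^{1/k}$. By Theorem 6 and Proposition 1, the same program is accurate within $(13/7)^{1/k}$. For the value $k=9$ used in [20], the guaranteed ratio falls from about $1.167$ to less than $1.072$.

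## 6 Conclusion

In the backward sense, the subradius of any compact set of real matrices can be approximated at the rate $O(1/k)$, with an absolute constant. The same bounds converge exponentially to the subradius wherever it is continuous. For invariant pairs, the exact worst-case accuracy of the conic bound is $\gamma(K,K')$.

We have not optimized the constants or made numerical experiments, and the graph $\Gamma_k$ is large even for moderate $k$. Can it be pruned while keeping the guarantee? Also, $\mathcal M^\delta$ contains all small perturbations of each matrix. Does a version of Theorem 4 hold when each matrix is replaced by a single perturbed one? The corresponding qualitative question is raised in [7].

## A Proof of Lemma 2

Consider a path $a_0\to\dots\to a_N$, and let $w_0,\dots,w_{2N}$ be the words in $a_1,\dots,a_N$. The product $P=C_{a_N}\cdots C_{a_1}$ satisfies

$$P=X_{w_{2N}}A_{w_{2N-1}}\cdots A_{w_1}Y_{w_0},\qquad Y_{w_{2N}}PX_{w_0}=A_{w_{2N}}\cdots A_{w_0}.$$

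Every sequence of words occurs in this way, and the matrices $X_w,Y_w$ are bounded. Therefore

$$\lim_{N\to\infty}\ \min_{\text{paths}}\|\Lambda^\ell P\|^{1/(\ell N)}=\check\rho_\ell(\mathcal M)^{2k}. \tag{8}$$

Fix $\eta\in(\eta_\ell,1/3)$. Let $a\to b$ be an edge, and let $F$ be an $n\times\ell$ matrix with $\|F\|\le\eta\theta$. Put $H=R_b^T(L_a+F)$. Then $H=R_b^TL_a(I+Z)$ with $\|Z\|\le\eta$. Hence $\|H^{-1}\|\le3/(2\theta)$ and

$$(1-\eta)\,d(a,b)\le|\det(\Sigma_bH)|^{1/\ell}\le(1+\eta)\,d(a,b). \tag{9}$$

We have

$$C_b(L_a+F)=(L_b+F')\Sigma_bH,\qquad F'=D_b(L_a+F)H^{-1}\Sigma_b^{-1}.$$

Since $\|F'\|\le g\cdot\frac43\cdot\frac3{2\theta}=\eta_\ell\theta\le\eta\theta$, this step can be repeated along the path.

Let $\xi(F)$ be the exterior product of the columns of $L_{a_0}+F$. The singular values of each matrix $L_b+F'$ lie in $[2/3,4/3]$. Writing $\Delta=\prod_id(a_{i-1},a_i)$, we obtain from (9) that

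$$\tfrac23(1-\eta)^N\Delta\le|(\Lambda^\ell P)\xi(F)|^{1/\ell}\le\tfrac43(1+\eta)^N\Delta$$

whenever $\|F\|\le\eta\theta$.

These vectors $\xi(F)$ span $\Lambda^\ell\mathbb R^n$, because a polynomial vanishing on a ball is zero. Thus $T\mapsto\sup_F|T\xi(F)|$ is a norm on the operators of $\Lambda^\ell\mathbb R^n$. By orthogonal invariance, it is equivalent to $\|T\|$ with constants independent of $L_{a_0}$. Take $N$-th roots, minimize over paths, and use (8). Letting $\eta\downarrow\eta_\ell$ completes the proof. $\square$

## B Proof of Proposition 1

For the orthant, put $\gamma_0=c-(c-1)/n$. Let $T\in\mathcal P$ and $t_j=T_{jj}$. Then $t_j\ge0$, $\sum_jt_j=1$ and $0\le T_{ij}\le ct_j$. Set $v_j=1/(\gamma_0+(c-1)t_j)$. By concavity of $t\mapsto t/(\gamma_0+(c-1)t)$,

$$\sum_jt_jv_j\le\frac1{\gamma_0+(c-1)/n}=\frac1c .$$

It follows that

$$(Tv)_i\le c\sum_jt_jv_j-(c-1)t_iv_i\le1-(c-1)t_iv_i=\gamma_0v_i.$$

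So the spectral radius of $T$ is at most $\gamma_0$. Equality holds for $T=\frac1n\sum_jx_je_j^T$, where $x_j$ has $j$-th entry 1 and all other entries $c$. Indeed, all row sums of this matrix equal $\gamma_0$.

For the semidefinite cone, an element of $\mathcal P$ acts by $T(Z)=\sum_jp_j\operatorname{tr}(F_jZ)X_j$, where $X_j\in\mathcal K_{n,c}$, $F_j\succeq0$ and $\operatorname{tr}(F_jX_j)=1$. Since $\lambda_{\min}(X_j)\operatorname{tr}F_j\le1$, we have $T(I)\preceq cI$. As $T$ preserves $\mathcal K_n$ and $I$ is an interior point, its spectral radius is at most $c$. $\square$

## C Proof of Theorem 7

**a)** Choose a power of two $k$ with $8/\delta\le k<16/\delta$. Below, "polynomial" means polynomial in $S$ and $k$.

Put $\mu=\max\{1,\max_{A\in\mathcal M}\|A\|\}$. By induction, $\|X_w\|,\|Y_w\|\le\mu^k$. The matrices $C^\flat$ and $C^\sharp$ are blocks of $\varphi(Z)$, where

$$Z=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}$$

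and $\varphi(t)$ is $\sqrt{|t|}$ or $\operatorname{sign}(t)\sqrt{|t|}$. Both functions satisfy $|\varphi(s)-\varphi(t)|^2\le2|s-t|$. Expanding in eigenbases and applying the Cauchy–Schwarz inequality gives, in the Frobenius norm,

$$\|\varphi(Z)-\varphi(Z')\|_F^2\le2\sqrt{2n}\,\|Z-Z'\|_F .$$

Each of the $\log_2k$ levels of Definition 1 thus at most doubles the number of digits required, up to a polynomial additive term. Symmetric eigenproblems can be solved to a given number of digits in polynomial time. So each $C_a$ can be computed to polynomially many digits in polynomial time.

Suppose that a $(7/k)$-separating index exists, and let $\ell_0$ be the least one. The rational matrix $A_{w_2}A_{w_1}A_{w_0}=Y_{w_2}C_aX_{w_0}$ has rank at least $\ell_0$. It therefore has a nonzero minor of order $\ell_0$ and of polynomial bit size. Together with the norm bounds, this gives $s_{\ell_0}(C_a)\ge2^{-p}$ for a fixed polynomial $p$.

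The algorithm retains an index $\ell$ only if its approximations certify, in this order, that

$$\min_as_\ell(C_a)\ge2^{-p-1},\qquad g\le1/2,\qquad\theta\ge1/4,\qquad\eta_\ell\le0.3 .$$

The first two conditions give $s_\ell(C_a)-s_{\ell+1}(C_a)\ge2^{-p-2}$. Hence polynomially many digits suffice to compute the singular subspaces, and then $\theta$, $\eta_\ell$ and $\log d(a,b)$, to the accuracy needed. Every retained index is admissible. By Lemma 3, $\ell_0$ meets all four conditions with a margin, so it is retained.

For each retained index, apply Karp's algorithm to the rounded logarithms. This yields a rational lower estimate of $[(1-\eta_\ell)\lambda_\ell]^{1/(2k)}$ within a factor $1-1/(2k)$. Output the largest estimate, or 0 if no index is retained.

By Lemma 2, the output is at most $\check\rho(\mathcal M)$. If $\ell_0$ exists, (7) and Lemma 4 show that the output is at least

$$\Big(1-\frac1{2k}\Big)\Big(\frac34\Big)^{1/k}\check\rho(\mathcal M^{7/k})\ge\Big(1-\frac1k\Big)\check\rho(\mathcal M^{7/k})\ge\check\rho(\mathcal M^\delta).$$

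If $\ell_0$ does not exist, then $\check\rho(\mathcal M^\delta)=0$ by Lemma 4. The total cost is $m^{O(k)}$ times a polynomial.

**b)** We reduce from Subset Sum, using the standard test of equality modulo small primes. The usual reduction from 3-SAT produces $N$ integers of $O(N)$ bits, with $N$ linear in the number of variables and clauses. By the sparsification lemma [15], ETH excludes a $2^{o(N)}$ algorithm for such instances.

Let $z_1,\dots,z_N$ be the integers and $z_0$ the target. Choose $q=O(N)$ such that $2q$ is a square and every subset sum differs from $z_0$ by at most $2^q$. With $p$ ranging over the first $2q$ primes, put $\mathcal H=\mathbb R\oplus\bigoplus_p\mathbb R^{\mathbb Z/p\mathbb Z}$ and define the unit vectors

$$x=\frac1{\sqrt2}\Big(1,\ \frac1{\sqrt{2q}}\sum_pe_{p,0}\Big),\qquad f=\frac1{\sqrt2}\Big(1,\ -\frac1{\sqrt{2q}}\sum_pe_{p,z_0}\Big).$$

Let $O_i$ be the permutation matrix that fixes the first coordinate and shifts each $\mathbb Z/p\mathbb Z$ by $z_i$. Write $O_J=\prod_{i\in J}O_i$. A nonzero integer of modulus at most $2^q$ has at most $q$ prime divisors. Therefore $\langle f,O_Jx\rangle=0$ if $J$ is a solution, and $\langle f,O_Jx\rangle\ge1/4$ otherwise.

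Take copies $\mathcal H_0,\dots,\mathcal H_N$ of $\mathcal H$. For $j=0,1$, let $A_j$ act on their direct sum as follows. It maps $\mathcal H_{i-1}$ to $\mathcal H_i$ by the power $O_i^j$, for $1\le i\le N$, and it maps $\mathcal H_N$ to $\mathcal H_0$ by $xf^T$. The matrices of $\mathcal M=\{A_0,A_1\}$ are rational, of norm one, and of bit size polynomial in $N$.

Each product of length $N+1$ is block diagonal. Its $i$-th block is $O_Jxf^TO_{J'}$, with $J\subset\{1,\dots,i\}$ and $J'\subset\{i+1,\dots,N\}$. For a given $i$, all such pairs $J,J'$ occur.

If there is a solution, then for each $i$ some product of length $2(N+1)$ has zero $i$-th block. Multiplying these products gives the zero matrix, so $\check\rho(\mathcal M)=0$.

If there is no solution, then $|P'y|\ge|y|/4$ for all $P,P'\in\mathcal M_{N+1}$ and $y\in\operatorname{ran}P$. Take $\delta=1/(100(N+1))$. Every element of $(\mathcal M^\delta)_{N+1}$ has the form $P'+G$, with $P'\in\mathcal M_{N+1}$ and

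$$\|G\|\le(1+\delta)^{N+1}-1<1/72.$$

Let $y\in\operatorname{ran}P$ and $|e|\le|y|/8$. Then $(P'+G)(y+e)=y'+e'$, where

$$y'=P'(y+e)\in\operatorname{ran}P',\qquad |y'|\ge|y|/8,\qquad |e'|\le|y|/64\le|y'|/8 .$$

By induction, $\check\rho(\mathcal M^\delta)\ge8^{-1/(N+1)}>0$.

A number in $[\check\rho(\mathcal M^\delta),\check\rho(\mathcal M)]$ is thus zero exactly when the instance has a solution. Since $1/\delta=O(N)$ and $S=N^{O(1)}$, an algorithm as in (b) would contradict ETH. $\square$
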